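# Short Proofs for Separable and Transitive Graphoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Geiger and Heckerman compared three ways in which two of finitely many variables can be unrelated: total independence, total uncoupledness, and total disconnectedness. They showed that the three agree exactly in transitive graphoids, and that strictly positive binary distributions and regular Gaussian distributions are transitive. We give short, self-contained proofs of these results. The equivalence follows from one lemma about partitions, without $d$-separation. The binary case follows from one polynomial identity, and the Gaussian case from a shortest path. Neither positivity nor regularity is needed. We also prove their conjecture that propositional transitivity holds for binary distributions with zeros, provided that both values of the conditioning variable are possible.

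## 1 Introduction

A belief network that falls into several pieces suggests that variables in different pieces have no bearing on each other. Geiger and Heckerman (1990) made this suggestion precise by comparing three notions. Two variables are *totally independent* if no observation of other variables makes them dependent. They are *totally uncoupled* if the whole domain splits into two independent parts with one of them in each. They are *totally disconnected* if no belief network of the domain has a trail between them.

When do these notions agree? The main result of that paper is that they agree for the *transitive* graphoids and for no others, and that this class includes the strictly positive binary and the regular Gaussian distributions.

The simplest earlier proofs known to us are in that paper and in its revision (Geiger and Heckerman, 1993). For the equivalence, they use the soundness of $d$-separation (Verma and Pearl, 1988), a comparison of two networks, a composition lemma, and an induction that applies transitivity to each new node. For the distributions, they use a second induction and an axiom about eight sets of variables, called propositional transitivity, which must be verified separately for each family. The revision devotes two appendices to that verification. The binary result of (Geiger and Heckerman, 1998) still assumes strict positivity.

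We prove the whole result with three short arguments. First, a cycle of three implications shows that a partition is independent iff no interacting pair crosses it, iff no network link crosses it. Second, for binary variables, total independence is a quadratic identity checked at three points, namely the two values of a variable and its marginalization. Third, for Gaussian variables, conditioning on the interior of a shortest path in the covariance graph makes its ends dependent.

Beyond the graphoid axioms, we use only unique factorization of polynomials and elementary facts about normal distributions. The intermediate step from propositional transitivity to separability is bypassed altogether. The axiom instead becomes a corollary, which settles the conjecture made in the original paper.

## 2 Separability and Transitivity

Throughout, $U$ is a finite set. Lowercase letters denote its elements and uppercase letters its subsets, and we write $a$ for $\{a\}$. A block of a partition may be empty.

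**Definition** (Pearl, 1988; Geiger and Heckerman, 1990) A *graphoid* over $U$ is a relation $I(X,Y;Z)$ on triples of disjoint subsets that obeys the following axioms:

$$
\begin{array}{ll}
\text{Trivial independence} & I(X,\emptyset;Z)\\
\text{Symmetry} & I(X,Y;Z)\Rightarrow I(Y,X;Z)\\
\text{Decomposition} & I(X,Y\cup W;Z)\Rightarrow I(X,Y;Z)\\
\text{Weak union} & I(X,Y\cup W;Z)\Rightarrow I(X,Y;Z\cup W)\\
\text{Contraction} & I(X,Y;Z)\ \&\ I(X,W;Z\cup Y)\Rightarrow I(X,Y\cup W;Z)
\end{array}
$$

These structures are also called semi-graphoids. We use symmetry without comment. Conditional independence of $X$ and $Y$ given $Z$ obeys the axioms in every distribution. For discrete variables it means that

$$P(X,Y,Z)\,P(Z)=P(X,Z)\,P(Y,Z) \tag{1}$$

at all values of the variables.

**Definition** Distinct elements $a$ and $b$ are *totally independent* iff $I(a,b;Z)$ holds for all $Z\subseteq U\setminus\{a,b\}$. Otherwise they *interact*. The *interaction graph* $G$ has node set $U$ and an edge for each interacting pair.

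**Definition** Distinct elements $a$ and $b$ are *totally uncoupled* iff $I(A,B;\emptyset)$ holds for some partition $\{A,B\}$ of $U$ with $a\in A$ and $b\in B$.

**Definition** A graphoid is *separable* iff all its totally independent pairs are totally uncoupled. It is *transitive* iff, for distinct $a,b,c$, whenever $b$ interacts with both $a$ and $c$, the elements $a$ and $c$ interact.

**Theorem 1** (Geiger and Heckerman, 1990) *For graphoids over a finite set, separability and transitivity are equivalent.*

The theorems are proved in the appendix. The next section contains the lemma on which this one rests.

## 3 Connectedness in Belief Networks

**Definition** A *belief network* of a graphoid is obtained as follows. Order $U$. For each element $u$, with set of predecessors $V$, choose an inclusion-minimal $\pi\subseteq V$ such that

$$I(u,V\setminus\pi;\pi), \tag{2}$$

and draw a link to $u$ from each element of $\pi$. Such a set exists because $\pi=V$ satisfies (2).

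**Definition** Two nodes are *disconnected* in a network iff no path joins them when directions are ignored. They are *totally disconnected* iff this is so in every belief network of the graphoid.

**Lemma 2** *Let $D$ be any belief network of a graphoid over $U$, and let $\{A,B\}$ be a partition of $U$. The following are equivalent:*

*(i) $I(A,B;\emptyset)$;*

*(ii) no element of $A$ interacts with an element of $B$;*

*(iii) no link of $D$ joins $A$ and $B$.*

**Proof:** (i)⇒(ii). Let $a\in A$, $b\in B$ and $Z\subseteq U\setminus\{a,b\}$. Decomposition gives $I(a\cup(Z\cap A),\,b\cup(Z\cap B);\emptyset)$. Weak union on each side gives $I(a,b;Z)$.

(ii)⇒(iii). We show that the ends of every link $v\to u$ interact. Take $V$ and $\pi$ as in (2), and put $\pi'=\pi\setminus v$. If $I(u,v;\pi')$ held, contraction with (2) would give $I(u,V\setminus\pi';\pi')$, contrary to the minimality of $\pi$.

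(iii)⇒(i). We prove $I(A\cap V,B\cap V;\emptyset)$ for every initial segment $V$ of the order. This is trivial for $V=\emptyset$. Assume it for $V$, and let $u$ be the next element, say $u\in A$. The parents of $u$ lie in $A\cap V$, so weak union turns (2) into $I(u,B\cap V;A\cap V)$. Contraction with the assumption gives $I((A\cap V)\cup u,\,B\cap V;\emptyset)$. $\square$

The individual steps have precedents. The first two use the manipulations of Theorem 8 and Lemma 4 in (Geiger and Heckerman, 1993), and the third is a very special case of (Verma and Pearl, 1988). The equivalence of (i) and (ii) is also an instance of the reduction to elementary statements (Matúš, 1992; Studený, 2005). The saving comes from closing the three steps into a cycle, which needs one induction and makes no use of transitivity.

**Theorem 3** *Let $D$ be any belief network of a graphoid over $U$. For distinct elements $a$ and $b$, the following are equivalent:*

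*(a) they are totally uncoupled;*

*(b) they are disconnected in the interaction graph $G$;*

*(c) they are disconnected in $D$;*

*(d) they are totally disconnected.*

This contains Theorems 3 and 4 of (Geiger and Heckerman, 1990). Condition (b) always implies total independence, and by Theorem 1 the converse holds for all pairs exactly when the graphoid is transitive. Thus the three notions of unrelatedness coincide in transitive graphoids and in no others.

## 4 Separable Distributions

**Definition** A distribution is *binary* if each variable has two values; zero probabilities are allowed. It is *Gaussian* if it is multivariate normal; the covariance matrix may be singular.

**Theorem 4** *Every binary distribution on finitely many variables is separable, and hence transitive.*

The proof encodes all marginals of the distribution in one polynomial and factors it. The algebra is known. The expression we use is, up to a monomial, the commutator of (Shpilka and Volkovich, 2010), or the negative of the Rayleigh difference (Wagner and Wei, 2007). Its connection with factorization, and the fact that three values of a variable suffice to test it, appear as Lemmas 2.9 and 2.10 in (Volkovich, 2014). We reprove what we need. Our observation is that total independence supplies exactly these three values.

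For three variables, Theorem 4 is a form of weak transitivity (Pearl, 1988). The independence structures of four binary variables have been classified with computer assistance by Šimeček (2027).

**Theorem 5** *Every Gaussian distribution on finitely many variables is separable, and hence transitive.*

Reading Gaussian dependencies from paths is a familiar idea (Jones and West, 2005; Malouche and Rajaratnam, 2009; Peña, 2010). We use a single regression, so no matrix has to be inverted.

Theorems 1, 3, 4 and 5 complete the proof of the main result. The next theorem is a by-product. It states propositional transitivity in the three-partition form of (Geiger and Heckerman, 1993).

**Theorem 6** *Let $P$ be a binary or Gaussian distribution over $U$. Let $e\in U$ be a variable that is not almost surely constant, and let $\boldsymbol{e'}\neq\boldsymbol{e''}$ be values of $e$. Let $\{A_i,B_i\}$, $i=0,1,2$, be partitions of $U\setminus e$ such that*

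$$I(A_0,B_0;\emptyset),\qquad I(A_1,B_1;e=\boldsymbol{e'}),\qquad I(A_2,B_2;e=\boldsymbol{e''}).$$

*Put $A=A_0\cap A_1\cap A_2$ and $B=B_0\cap B_1\cap B_2$. Then $I(A,U\setminus A;\emptyset)$ or $I(B,U\setminus B;\emptyset)$.*

The eight sets in axiom (8) of (Geiger and Heckerman, 1990) are the cells of the three partitions. Applied to the marginal on the variables that the axiom mentions, Theorem 6 therefore proves the conjecture that strict positivity can be dropped.

The assumption on $e$ makes the two conditional distributions well defined. It cannot be removed by declaring every independence given an impossible value to be true. For a counterexample, let $e$ always equal $\boldsymbol{e'}$, let $a=a'$ and $b=b'$ be two independent fair coins, and take $A_0=A_1=\{a,a'\}$ and $A_2=\{a,b'\}$.

## 5 Probabilistic Knowledge Acquisition

A local network in a similarity network (Heckerman, 1990) restricts the hypothesis variable to two diseases. One needs to know which symptoms are connected to this variable, whereas an expert finds it easier to say which symptoms could ever help to tell the two diseases apart. The first question concerns connectedness and the second concerns interaction.

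By Theorems 3 and 4, the two questions have the same answer whenever the symptoms are binary, even if some combinations of findings are impossible. This does not affect the positivity assumption used in the separate step of merging the local networks.

## 6 Summary

The interaction graph and every belief network of a graphoid have the same components. Total independence therefore matches the other two notions of unrelatedness exactly when these components are complete in the interaction graph, which is what transitivity says. All binary and all Gaussian distributions on finitely many variables have this property, by a factorization in the first case and a shortest path in the second.

## Appendix

**Proof of Theorem 3:** Two nodes of a graph are disconnected iff they lie on opposite sides of a partition that no edge crosses. By Lemma 2, the partitions crossed by no edge of $G$, those crossed by no link of $D$, and the independent partitions are the same. Hence (a), (b) and (c) are equivalent. Since $D$ is arbitrary and (a) does not mention it, they are also equivalent to (d). $\square$

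**Proof of Theorem 1:** By Theorem 3, separability says that nonadjacent nodes of $G$ are disconnected, that is, every component of $G$ is complete. This holds iff adjacency is transitive on distinct nodes. $\square$

**Proof of Theorem 4:** Code the values of each variable as $\pm1$. Take an indeterminate $x_u$ for each $u\in U$, and put

$$f(x)=E\Big[\prod_{u\in U}(1+u\,x_u)\Big].$$

This polynomial has degree at most one in each indeterminate, and $f(0)=1$. The factor $1+u\,x_u$ equals $1$ when $x_u=0$, and is twice the indicator of $u=x_u$ when $x_u=\pm1$. So at a point $x\in\{-1,0,1\}^U$ with support $S$,

$$f(x)=2^{|S|}\,P(u=x_u\text{ for all }u\in S). \tag{3}$$

Let $a$ and $b$ be totally independent. Write $f_a$, $f_b$ and $f_{ab}$ for $f$ with $x_a$, with $x_b$, and with both set to zero. We claim that

$$f\,f_{ab}=f_a\,f_b. \tag{4}$$

Consider a point of $\{-1,0,1\}^U$ with support $S$. If $x_a=0$ or $x_b=0$, then (4) is trivial at that point. Otherwise, by (3), it is equation (1) for $I(a,b;S\setminus\{a,b\})$, multiplied by $2^{2|S|-2}$. Both sides of (4) have degree at most two in each indeterminate, so agreement on this grid makes them equal as polynomials.

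By (4) and unique factorization in $\mathbb{R}[x]$, each irreducible factor of $f$ divides $f_a$ or $f_b$. These polynomials are nonzero, having constant term $1$. The first omits $x_a$ and the second omits $x_b$. Hence no irreducible factor of $f$ contains both $x_a$ and $x_b$. Moreover, degrees add under multiplication, so no indeterminate occurs in two factors.

Grouping the factors therefore gives $f=g(x_A)\,h(x_B)$ for a partition $\{A,B\}$ of $U$ with $a\in A$ and $b\in B$. Since $g(0)h(0)=1$, we have $f(x)=f(x_A,0)\,f(0,x_B)$. On $\{-1,1\}^U$ this reads $P(U)=P(A)P(B)$, by (3). So $a$ and $b$ are totally uncoupled. Transitivity follows from Theorem 1. $\square$

**Proof of Theorem 5:** Let $a$ and $b$ be totally independent. Join two distinct variables when their covariance is nonzero. If $a$ and $b$ are disconnected in this graph, then the component of $a$ is uncorrelated with the remaining variables, hence independent of them, and $a$ and $b$ are totally uncoupled.

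Suppose instead that $a=v_0,v_1,\dots,v_k=b$ is a shortest path, and put $Z=\{v_1,\dots,v_{k-1}\}$. Let

$$r=\sum_{i<k}\lambda_i v_i,\qquad \lambda_0=1,$$

be the residual of a least-squares regression of $a$ on $Z$. It is uncorrelated with $Z$, hence independent of $Z$. It is also independent of $b$ given $Z$, because it is a function of $a$ and $Z$ and $I(a,b;Z)$ holds. By contraction, $r$ is independent of $\{v_1,\dots,v_k\}$.

Let $j$ be the largest index with $\lambda_j\neq0$. On a shortest path, $v_{j+1}$ is not adjacent to $v_i$ for any $i<j$. Thus

$$\operatorname{Cov}(r,v_{j+1})=\lambda_j\operatorname{Cov}(v_j,v_{j+1})\neq0,$$

a contradiction. So the distribution is separable, and it is transitive by Theorem 1. $\square$

**Proof of Theorem 6:** Let $a\in A$, $b\in B$ and $Z\subseteq U\setminus\{a,b,e\}$. Apply Lemma 2 to the marginal distribution of $U\setminus e$ and to its two conditional distributions. This shows that $I(a,b;Z)$ holds in all three. The two conditional statements give $I(a,b;Z\cup e)$: a binary $e$ has no other values, and in the Gaussian case conditional covariances do not depend on the value of $e$. So no element of $A$ interacts with an element of $B$.

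Let $C$ be the component of $e$ in $G$. By Theorems 4 and 5, $C$ is complete, so it cannot meet both $A$ and $B$. Say it misses $A$, and put $K=U\setminus C$.

By Lemma 2, $I(K,C;\emptyset)$ holds, so conditioning on $e$ does not change the distribution of $K$. The three hypotheses thus give $I(A_i\cap K,B_i\cap K;\emptyset)$ for $i=0,1,2$. Weak union applied to $I(K,C;\emptyset)$ gives $I(A_i\cap K,C;B_i\cap K)$. By contraction, $A_i\cap K$ is independent of its complement in $U$.

By Lemma 2, no edge of $G$ leaves any of the three sets $A_i\cap K$. Hence no edge leaves their intersection, which is $A$. A final use of Lemma 2 gives $I(A,U\setminus A;\emptyset)$. $\square$
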